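\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Recovering the known-effectiveness ultimate error bound under actuator magnitude and rate limits: An adaptive control allocation approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper presents two adaptive control allocators for redundant actuators that are limited in magnitude and rate and have unknown effectiveness factors in $[0,1]$. The total control input is assumed to obey known magnitude and rate bounds. The modified projection algorithm of Tohidi and Yildiz addresses this problem but can leave a large permanent error. The first allocator is an explicit projection algorithm. For constant effectiveness and no disturbance or noise, it drives the error to zero whenever some constant allocation matrix is exact and respects the limits, even with no margin. The second allocator needs no such matrix, but takes as given the optimal allocators for known effectiveness. In the same setting, and for every value of the effectiveness, its worst-case ultimate allocation error equals that of the best causal allocator that knows this value. When a tolerance is prescribed, it also has an explicit transient bound under time-varying faults, disturbances and measurement noise. Neither allocator ever violates a limit or requires excitation. For the ADMIRE aircraft model with sufficiently fast commands, the set of tolerable faults is found in closed form.
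\end{abstract}

\section{Introduction}

An actuator can move only so far and only so fast. After a loss of effectiveness, the same moment requires a larger and faster motion, so both limits become more restrictive just when the control system has to adapt. Adaptation makes matters harder, since changing a gain moves the actuators and uses part of their rate.

Adaptive controllers for plants with magnitude limits go back at least to \citet{KA94}. Rate limits are treated by \citet{Gau19} and \citet{Tur20}, and through adaptive predictive control by \citet{Dey26}. For known plants, \citet{For12} give anti-windup designs for both limits.

When the actuators are redundant, the limits are usually left to a control allocator, which converts the total control input into individual commands. Direct allocation \citep{Dur93} and the optimization methods surveyed by \citet{JF13} do this for known effectiveness. For unknown effectiveness, \citet{TJ08} and \citet{CG10} combine allocation with parameter estimation. The model reference allocator of \citet{TYK20} adapts an allocation matrix and enforces magnitude limits by projecting it on a box. Without disturbances, its error tends to zero if an ideal matrix lies far enough inside the box.

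The closest work is that of \citet{TY22}, who modify the projection so that it also bounds the rate of the matrix. Their main theorem asserts convergence of the error to a compact set. It gives no convergence to zero and no comparison with what is achievable. In fact, their update can stop permanently at a large error, as shown in Section~\ref{s:problem}.

This leads to the question studied here: under magnitude and rate limits, how much ultimate accuracy is lost because the effectiveness is unknown? For constant effectiveness factors in $[0,1]$, commands with known magnitude and rate bounds, and no disturbance or noise, we show that nothing is lost in the worst case over commands.
\begin{itemize}
\item Theorem~\ref{t:proj} replaces the compact set by convergence to zero, with an explicit energy bound. It assumes that some constant allocation matrix is exact and respects the limits. No rate has to be reserved for adaptation.
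\item Theorem~\ref{t:main}, the main result, removes this assumption. A single allocator attains the smallest ultimate error that a causal allocator with knowledge of the effectiveness can guarantee. With a prescribed tolerance, the same design also covers time-varying faults, disturbances and noise. It uses the solution of the known-effectiveness problem as a subroutine, and we do not claim that it is computationally efficient.
\item Proposition~\ref{p:lower} shows that the energy bound has the best order in the actuator travel time and the number of faults, for slow actuators that can tolerate some uniform loss.
\end{itemize}

Several tools are borrowed. The first adaptive law has the form of the gradient projection flow of \citet{Ant94}. The second allocator estimates the effectiveness by convex function chasing \citep{Sel20,Arg20}. The idea of pairing a chasing algorithm with controllers designed for known models is due to \citet{Ho21}; see \citet{Yu23} for time-varying systems and \citet{Ho26} for minimax optimality in a scalar problem. The mistake bounds of \citet{Ho21} require a positive robustness margin, which an optimal allocator need not have. We also use a bias toward favorable models \citep{KB82}, controller mixing \citep{KI10} and a swapping argument \citep{IS96}. The steps that remove the margin are Lemmas~\ref{l:lim} and~\ref{l:blend}, and the convexity in Lemma~\ref{l:J} is what makes chasing applicable.

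Section~\ref{s:not} collects notation and two known facts, and Section~\ref{s:problem} states the problem. The two allocators are developed in Sections~\ref{s:proj} and~\ref{s:opt}. Section~\ref{s:ex} contains examples, and Section~\ref{s:sum} concludes.

\section{Notations and preliminaries}\label{s:not}

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_\infty$ for the maximum norm. The $L_2[0,T]$ norm of a signal is $\|\cdot\|_T$. Its total variation on $[0,T]$, measured in $|\cdot|_\infty$, is $\Var_T$. Further, $s_+=\max\{s,0\}$, $C=[0,1]^m$, $\mathbf 1$ is the vector of ones, and $\Pi_X$ is the Euclidean projection on a closed convex set $X$.

Fix a Hurwitz matrix $A_m\in\mathbb R^{r\times r}$, put $K(t)=\|\exp(A_mt)\|$, and define
\[
H[z](t)=\int_0^t\exp(A_m(t-s))z(s)\,ds,\quad g=\int_0^\infty K(t)\,dt,\quad \tau_m=\frac1g\int_0^\infty tK(t)\,dt .
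\]
By Young's inequality, $H$ and convolution with $K$ have $L_2[0,T]$ gain at most $g$.

\begin{lemma}\label{l:barb}
Let $z=z_1+z_2$, where $z_1$ is bounded and Lipschitz, and $z_2$ is bounded, measurable and tends to zero. If $H[z]\in L_2$, then $H[z]\to0$. If $H[z]\to0$, then $z\to0$.
\end{lemma}
\begin{proof}
The signal $H[z]$ is bounded and Lipschitz, so Barbalat's lemma gives the first claim. If $H[z]\to0$, then $H[z_1]\to0$, because $H[z_2]\to0$. The derivative $A_mH[z_1]+z_1$ of $H[z_1]$ is Lipschitz, so it also tends to zero by Barbalat's lemma. Hence $z_1\to0$.
\end{proof}

\begin{lemma}\label{l:chase}
Let $x_0\in C$, and let $f_1,f_2,\ldots:C\to[0,\infty)$ be convex and Lipschitz. There is a deterministic rule that chooses $x_n\in C$ from $x_0,f_1,\ldots,f_n$ such that
\[
\sum_{n=1}^N\big(|x_n-x_{n-1}|_\infty+f_n(x_n)\big)\le(m+1)\sum_{n=1}^N\big(|z_n-z_{n-1}|_\infty+f_n(z_n)\big)
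\]
for all $N$ and all $z_1,\ldots,z_N\in C$, where $z_0=x_0$.
\end{lemma}
\begin{proof}
With $\mathbb R^m$ in place of $C$, this holds for every norm and all finite nonnegative convex functions \citep[Theorem 1.1 of the arXiv version]{Sel20}. Apply that result to the convex extensions
$\tilde f_n(x)=\min_{x'\in C}\{f_n(x')+\ell_n|x-x'|_\infty\}$,
where $\ell_n$ is the Lipschitz constant of $f_n$, and apply $\Pi_C$ to its output. Since $\Pi_C$ clips coordinates, it is nonexpansive in $|\cdot|_\infty$. Thus the movement does not increase, and $f_n(\Pi_Cx)\le\tilde f_n(x)$.
\end{proof}

\section{Problem statement}\label{s:problem}

Consider the over-actuated plant
\[
\dot x_p=Ax_p+B_v(B\Lambda u+w),\qquad \Lambda=\diag(\lambda),\qquad \lambda(t)\in C .
\]
The matrix $B\in\mathbb R^{r\times m}$ is known and has rank $r$, the effectiveness $\lambda$ is unknown, and $w$ is a disturbance. Any other known upper bound on $\lambda$ can be absorbed in $B$. A controller supplies the total control input $v$, and the \emph{allocation error} is
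\[
\delta=B\Lambda u-v .
\]
The sets of commands and of admissible actuator signals consist of the Lipschitz functions on $[0,\infty)$ given by
\begin{align*}
\Omega_v&=\{v:\ |v_i|\le M_i,\ |\dot v_i|\le L_i,\ i=1,\ldots,r\},\\
\Omega_u&=\{u:\ -U_j^-\le u_j\le U_j^+,\ -R_j^-\le\dot u_j\le R_j^+,\ j=1,\ldots,m\}.
\end{align*}
All these constants are known and positive, and conditions on derivatives hold almost everywhere. Put $M=(M_1,\ldots,M_r)^T$, $U_j=\min U_j^\pm$, $R_j=\min R_j^\pm$, $D_j=U_j^-+U_j^+$, and
\[
\tau=\max_j D_j/R_j,\qquad b=\max\{\|Bz\|:\ |z_j|\le D_j\text{ for all }j\}.
\]
The \emph{travel time} $\tau$ bounds the time needed to cross the range of an actuator at full rate. For $u\in\Omega_u$ we have $\|B\diag(u(t))x\|\le b|x|_\infty$.

Following \citet{TY22}, introduce the virtual dynamics $\dot\xi=A_m\xi+\delta+w$, the reference model $\dot\xi_m=A_m\xi_m$, and $e=\xi-\xi_m$. We choose $\xi_m(0)=\xi(0)$, so that
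\begin{equation}\label{e:err}
\dot e=A_me+\delta+w,\qquad e(0)=0 .
\end{equation}
The allocator reads $v$ and $e+\nu$, where $\nu$ is measurement noise, and it chooses $u$, including $u(0)$. The \emph{undisturbed case} is the setting of \citet{TY22}: $\lambda$ is constant and $w=\nu=0$.

Their allocator is $u=\theta^Tv$, $\dot\theta=\Gamma\,\mathrm{Proj}_m(\theta,Y)$, with
\begin{equation}\label{e:Y}
Y=-ve^TPB,\qquad A_m^TP+PA_m=-Q,\qquad Q=Q^T\succ0 .
\end{equation}
The operator $\mathrm{Proj}_m$ multiplies each $Y_{ij}$ by a factor in $[0,1]$. This factor keeps $\theta$ in a box, and it vanishes once $Y_{ij}$ reaches or passes a design bound. Theorem 4.5 of their arXiv version asserts convergence to a set on which $\|e\|^2\le2\|\theta-\theta^*\|_F^2\|Y_{MAX}\|_F/q$. Here $B\Lambda\theta^{*T}=I$, $Y_{MAX}$ bounds $Y$ entrywise, and $q$ is the smallest eigenvalue of $Q$.

The vanishing factor can stop the adaptation for good. Take $B=[1\ \ 1]$, $\Lambda=I$, $A_m=-1$, $P=\Gamma=1$, $v\equiv1$ and $\theta(0)=0$. Use any symmetric box with $\theta^*=[\frac12\ \ \frac12]$ well inside, and the design bounds $\pm\frac18$. The two entries of $\theta$ share a value $\vartheta$, the two entries of $Y$ equal $-e$, and $\dot e=-e-(1-2\vartheta)$. Since $|\dot\vartheta|\le\frac18$, we have $1-2\vartheta\ge\frac34$ on $[0,1]$, so $-e$ reaches $\frac18$ before $t=1$. From then on $\theta$ is frozen, and $-e$ increases to $1-2\vartheta\ge\frac34$. Thus $Y$ does not stay within its design bounds, contrary to their Lemma 4.1, and the limit is outside the asserted set if $Y_{MAX}$ is the design bound. No result of that paper is used below.

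To say what is achievable, call $\mathcal A:\Omega_v\to\Omega_u$ a \emph{causal allocator} if $\mathcal A[v](t)$ depends only on $v|_{[0,t]}$. Let $\mathfrak A$ be the set of these maps. In the undisturbed case with $\lambda$ fixed, every deterministic feedback scheme that respects the limits defines an element of $\mathfrak A$, whether or not it knows $\lambda$. Define
\begin{equation}\label{e:J}
J(x)=\inf_{\mathcal A\in\mathfrak A}\ \sup_{v\in\Omega_v,\ t\ge0}\|B\diag(x)\mathcal A[v](t)-v(t)\|,\qquad x\in C .
\end{equation}

\emph{Problem statement:} Without knowing $\lambda$, keep $u\in\Omega_u$, make the ultimate value of $\|\delta\|$ at most $J(\lambda)$, and bound the transient.

\section{Rate-limited projection algorithm}\label{s:proj}

Both allocators end in an ideal rate limiter. For a continuous input $c$, its output $u=\mathcal L[c]$ is the Lipschitz function with $u(0)=c(0)$ and
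\[
\dot u_j\in[-R_j^-,R_j^+],\qquad \dot u_j=R_j^+\ \text{ if }u_j<c_j,\qquad \dot u_j=-R_j^-\ \text{ if }u_j>c_j .
\]
One might expect that a limiter that has fallen behind needs spare rate to catch up. The next lemma shows that the magnitude limit makes this unnecessary.

\begin{lemma}\label{l:lim}
The map $\mathcal L$ is well defined, causal, and componentwise nonexpansive in the supremum norm on each $[0,T]$. Suppose that $c$ is locally Lipschitz, respects the magnitude limits, and satisfies $-R_j^--\zeta_j\le\dot c_j\le R_j^++\zeta_j$ with $\zeta_j(t)\ge0$. Then $u=\mathcal L[c]\in\Omega_u$ and
\begin{equation}\label{e:gap}
|u_j(t)-c_j(t)|\le\int_{(t-\tau)_+}^t\zeta_j(s)\,ds .
\end{equation}
In particular, $\|u-c\|_T\le\tau\|\zeta\|_T$.
\end{lemma}
\begin{proof}
Drop the index $j$. The solutions of $\dot u^n=\Pi_{[-R^-,R^+]}(n(c-u^n))$, $u^n(0)=c(0)$, have a locally uniformly convergent subsequence, with limit $u$. On a compact interval where $u<c$, we have $\dot u^n=R^+$ for large $n$ in this subsequence. The case $u>c$ is symmetric, so $u$ is an output.

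Let $u,u'$ be outputs for $c,c'$, and let $\epsilon=\max_{[0,T]}|c-c'|$. Wherever $u-u'>\epsilon$, either $u>c$ or $u'<c'$, and hence $\dot u\le\dot u'$. Therefore $u-u'\le\epsilon$ on $[0,T]$. This gives nonexpansiveness, uniqueness and causality.

Now let $c$ be as in the statement. Since $u$ decreases above $U^+$ and increases below $-U^-$, it stays between these values. Suppose that $u(t)<c(t)$, and let $s<t$ be the last time at which $u=c$. Then $\dot u=R^+$ on $(s,t)$, so $R^+(t-s)\le D$ and $t-s\le\tau$. Moreover,
\[
c(t)-u(t)=\int_s^t(\dot c-R^+)\le\int_s^t\zeta .
\]
The case $u(t)>c(t)$ is symmetric. Young's inequality gives the last claim.
\end{proof}

Let $\theta_j$ and $Y_j$ denote the columns of $\theta$ and $Y$. A constant $\theta\in\mathbb R^{r\times m}$ satisfies $\theta^Tv\in\Omega_u$ for all $v\in\Omega_v$ exactly when each $\theta_j$ belongs to
\[
\Theta_j^0=\Big\{\vartheta\in\mathbb R^r:\ \sum_iM_i|\vartheta_i|\le U_j,\ \ \sum_iL_i|\vartheta_i|\le R_j\Big\}.
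\]
Choose nonempty closed convex sets $\Theta_j\subset\Theta_j^0$, with equality allowed, and write $\Theta$ and $\Theta^0$ for the products. For $\kappa,\alpha>0$, the proposed algorithm is
\begin{equation}\label{e:law}
\dot\theta_j=\kappa\big(\Pi_{\Theta_j}(\theta_j+\alpha Y_j)-\theta_j\big),\qquad \theta(0)\in\Theta,\qquad u=\mathcal L[\theta^Tv].
\end{equation}

\begin{lemma}\label{l:proj}
In the undisturbed case, \eqref{e:err}, \eqref{e:Y} and \eqref{e:law} have a unique solution on $[0,\infty)$ for each $v\in\Omega_v$. It satisfies $\theta(t)\in\Theta$, $\|\dot\theta_j\|\le\kappa\alpha\|Y_j\|$, and, for every $\theta^*\in\Theta$,
\begin{equation}\label{e:defect}
(\theta_j-\theta_j^*)^T\Big(\frac{\dot\theta_j}{\kappa\alpha}-Y_j\Big)\le\frac\alpha4\|Y_j\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{l:lim}, the right-hand sides are causal and globally Lipschitz in $(e,\theta)$ for the supremum norm. Picard iteration gives existence and uniqueness on every bounded interval. The formula
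\[
\theta_j(t)=\exp(-\kappa t)\theta_j(0)+\int_0^t\kappa\exp(-\kappa(t-s))\,\Pi_{\Theta_j}\big(\theta_j(s)+\alpha Y_j(s)\big)\,ds
\]
expresses $\theta_j(t)$ as an average of points of $\Theta_j$. Put $p=\dot\theta_j/(\kappa\alpha)$, so that $\theta_j+\alpha p=\Pi_{\Theta_j}(\theta_j+\alpha Y_j)$. Nonexpansiveness of the projection gives $\|p\|\le\|Y_j\|$. Its variational inequality reads $(Y_j-p)^T(\theta_j^*-\theta_j-\alpha p)\le0$. Hence
$(\theta_j-\theta_j^*)^T(p-Y_j)\le\alpha(Y_j-p)^Tp\le\alpha\|Y_j\|^2/4$.
\end{proof}

The corresponding inequality of \citet{TY22} has a constant on the right. The right side of \eqref{e:defect} is quadratic in $e$, so the Lyapunov argument can absorb it.

\begin{theorem}\label{t:proj}
Consider the undisturbed case. Put $\mu=\|M\|\,\|PB\|$, and choose $\kappa\le1/\tau$ and $\alpha\le q/(5\mu^2)$. For every $v\in\Omega_v$, the algorithm \eqref{e:law} gives $u\in\Omega_u$. If $B\Lambda\theta^{*T}=I$ for some $\theta^*\in\Theta$, possibly on its boundary, then $e\to0$, $\delta\to0$, and
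\begin{equation}\label{e:energy}
\int_0^\infty\|e\|^2dt\le\frac{2\|\theta(0)-\theta^*\|_F^2}{q\kappa\alpha}.
\end{equation}
\end{theorem}
\begin{proof}
Since $\theta(t)\in\Theta^0$, Lemma~\ref{l:lim} applies to $c=\theta^Tv$ with $\zeta_j=|\dot\theta_j^Tv|$. Thus $u\in\Omega_u$. As $\|Y\|_F\le\mu\|e\|$, the gap $d=u-\theta^Tv$ satisfies
\begin{equation}\label{e:d}
\|d\|_T\le\tau\kappa\alpha\mu\|M\|\,\|e\|_T\le\alpha\mu\|M\|\,\|e\|_T .
\end{equation}
With $\tilde\theta=\theta-\theta^*$, we have $\dot e=A_me+B\Lambda\tilde\theta^Tv+B\Lambda d$. Let
$V=e^TPe+(\kappa\alpha)^{-1}\sum_j\lambda_j\|\tilde\theta_j\|^2$. By \eqref{e:defect},
\begin{align*}
\dot V&=-e^TQe+2\sum_j\lambda_j\tilde\theta_j^T\Big(\frac{\dot\theta_j}{\kappa\alpha}-Y_j\Big)+2e^TPB\Lambda d\\
&\le-\big(q-\tfrac12\alpha\mu^2\big)\|e\|^2+2\|PB\|\,\|e\|\,\|d\| .
\end{align*}
Integrating and using \eqref{e:d}, we obtain
\[
V(T)-V(0)\le-\big(q-\tfrac52\alpha\mu^2\big)\|e\|_T^2\le-\tfrac q2\|e\|_T^2 .
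\]
This proves \eqref{e:energy}. Since $e=H[\delta]$ and $\delta$ is bounded and Lipschitz, Lemma~\ref{l:barb} gives both limits.
\end{proof}

\begin{remark}
The law \eqref{e:law} gives $|\dot\theta_j^Tv|\le2\kappa U_j$, however large $Y$ is. If $\sum_iL_i|\vartheta_i|\le R_j-2\kappa U_j$ on each $\Theta_j$, the limiter never acts and $u=\theta^Tv$. This holds for small $\kappa$ whenever $\Theta$ is a box that leaves some rate for adaptation. In that case Theorem~\ref{t:proj} gives zero error within the architecture of \citet{TY22}, with only the adaptive law changed.
\end{remark}

\section{Allocation algorithm with the optimal ultimate bound}\label{s:opt}

An admissible $\theta^*$ may fail to exist even when exact allocation is possible (Section~\ref{s:gap}), and after a severe fault exact allocation is impossible. To cover both situations, we first study the benchmark \eqref{e:J}.

\begin{lemma}\label{l:J}
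For each $x\in C$, the infimum in \eqref{e:J} is attained by some $\mathcal A_x\in\mathfrak A$. The function $J$ is convex, and $|J(x)-J(x')|\le b|x-x'|_\infty$. Moreover, for every $x\in C$ and $\mathcal A\in\mathfrak A$ there is a $v\in\Omega_v$ such that
\begin{equation}\label{e:converse}
\limsup_{t\to\infty}\|B\diag(x)\mathcal A[v](t)-v(t)\|\ge J(x).
\end{equation}
\end{lemma}
\begin{proof}
By the Arzel\`a--Ascoli theorem, $\Omega_u$ is compact under locally uniform convergence. The set $\mathfrak A$ is closed in the product $\Omega_u^{\Omega_v}$, so it is compact by Tychonoff's theorem. The supremum in \eqref{e:J} is lower semicontinuous in $\mathcal A$, and therefore has a minimizer. Each norm in \eqref{e:J} is $b$-Lipschitz in $x$, and hence so is $J$.

Let $x=(1-s)x'+sx''$ with $0\le s\le1$, and let $u'=\mathcal A_{x'}[v]$, $u''=\mathcal A_{x''}[v]$. Define
\[
u_j=\frac{(1-s)x_j'u_j'+sx_j''u_j''}{x_j}\quad\text{if }x_j>0,\qquad u_j=0\quad\text{otherwise}.
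\]
In the first case $u_j$ is a fixed convex combination of $u_j'$ and $u_j''$, so $v\mapsto u$ belongs to $\mathfrak A$. Also $\diag(x)u=(1-s)\diag(x')u'+s\diag(x'')u''$, which gives $J(x)\le(1-s)J(x')+sJ(x'')$.

We build the command in \eqref{e:converse} in steps, starting from $\bar v(0)=0$. Put $t_0=\max_i2M_i/L_i$, and suppose that $\bar v$ is defined on $[0,s]$ before step $n$. For $v\in\Omega_v$, let $\bar v\diamond v\in\Omega_v$ be the continuous signal that equals $\bar v$ on $[0,s]$, is affine on $[s,s+t_0]$, and equals $v(\cdot-s-t_0)$ afterwards. The map $v\mapsto\mathcal A[\bar v\diamond v](s+t_0+\cdot)$ belongs to $\mathfrak A$. By \eqref{e:J}, its error exceeds $J(x)-1/n$ for some $v$ at some time $t$. Extend $\bar v$ by $\bar v\diamond v$ up to time $s+t_0+t$. By causality, later extensions do not change this error. Each step adds at least $t_0$ to the domain, so the resulting command satisfies \eqref{e:converse}.
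\end{proof}

Fix one $\mathcal A_x$ for each $x$. Nothing guarantees that it depends continuously on $x$, so a small change of an estimate may call for a large motion of the actuators. We therefore pass from one allocator to the next at a speed proportional to the change of the estimate.

Let $\hat\lambda:[0,\infty)\to C$ be a right-continuous, piecewise constant estimate, and put $\hat\Lambda=\diag(\hat\lambda)$. Starting from $s_{-1}=s_0=0$, define
\[
a_k=\hat\lambda(s_k),\qquad u^k(t)=\mathcal A_{a_k}[v(s_k+\cdot)](t-s_k)\quad(t\ge s_k).
\]
On the stage $[s_k,s_{k+1})$, $k\ge0$, set
\begin{equation}\label{e:blend}
\begin{gathered}
\rho(t)=\max_{i\in\{k-1,k\}}|\hat\lambda(t)-a_i|_\infty,\qquad \sigma(t)=\frac1\tau\int_{s_k}^t\rho(s)\,ds,\\
c=(1-\sigma)u^{k-1}+\sigma u^k,\qquad u=\mathcal L[c].
\end{gathered}
\end{equation}
Here $s_{k+1}$ is the first time at which $\sigma$ reaches $1$, or $\infty$ if there is none. The limiter runs without reset. Since $\rho\le1$, each stage lasts at least $\tau$. The signal $c$ is continuous across stages.

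\begin{lemma}\label{l:blend}
The rule \eqref{e:blend} gives $u\in\Omega_u$, and there is a signal $\chi\ge0$ with
\[
\|B\hat\Lambda u-v\|\le J(\hat\lambda)+\chi,\qquad \|\chi\|_T^2\le18\,b^2\tau\Var_T(\hat\lambda)\quad\text{for all }T.
\]
If $\hat\lambda$ converges, then $\chi\to0$.
\end{lemma}
\begin{proof}
The signal $c$ respects the magnitude limits, and
\[
\dot c_j=(1-\sigma)\dot u_j^{k-1}+\sigma\dot u_j^k+\frac\rho\tau\,(u_j^k-u_j^{k-1}).
\]
Lemma~\ref{l:lim} applies with $\zeta_j=D_j\rho/\tau$. It gives $u\in\Omega_u$ and $\|B\hat\Lambda(u-c)\|\le b\bar\rho$, where $\bar\rho(t)=\tau^{-1}\int_{(t-\tau)_+}^t\rho$. For $i\in\{k-1,k\}$, Lemma~\ref{l:J} gives
\[
\|B\hat\Lambda u^i-v\|\le J(a_i)+b\rho\le J(\hat\lambda)+2b\rho ,
\]
and the same bound holds for $c$ by convexity. We can thus take $\chi=b(2\rho+\bar\rho)$, for which $\|\chi\|_T\le3b\|\rho\|_T$.

On the part of stage $k$ within $[0,T]$, the integral of $\rho$ is at most $\tau$, and $\rho$ is at most the variation of $\hat\lambda$ on $[s_{k-1},s_{k+1}]\cap[0,T]$. Summing over $k$ counts the variation on each stage at most twice. Hence $\|\rho\|_T^2\le2\tau\Var_T(\hat\lambda)$.

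Suppose that $\hat\lambda$ converges. If there are infinitely many stages, the $a_k$ have the same limit, so $\rho\to0$. Otherwise $\rho$ has a limit and a finite integral on the last stage, so again $\rho\to0$. In both cases $\chi\to0$.
\end{proof}

It remains to find an estimate that explains the data and has small variation. Define the available signals and the constants
\[
\Phi=H[B\diag(u)],\qquad y=e+\nu+H[v],\qquad h=\max\{\tau,\tau_m\},\qquad \beta=g^2b^2h .
\]
Note that $\|\Phi(t)x\|\le gb|x|_\infty$. Choose a tolerance $\gamma\ge0$, put $J_\gamma=(J-\gamma)_+$, and let
\begin{equation}\label{e:loss}
f_n(x)=\frac1\beta\int_{(n-1)h}^{nh}\Big(\|y(t)-\Phi(t)x\|^2+g^2J_\gamma(x)^2\Big)dt .
\end{equation}
By Lemma~\ref{l:J}, $f_n$ is convex and Lipschitz on $C$. Starting from any $\hat\lambda_0\in C$, let $\hat\lambda_n$ be the points chosen in Lemma~\ref{l:chase}, and set
\begin{equation}\label{e:est}
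\hat\lambda(t)=\hat\lambda_n\qquad\text{for }nh\le t<(n+1)h .
\end{equation}

For a path $x:[0,\infty)\to C$, write $x^+(t)=x(nh)$ on $[(n-1)h,nh)$ and $S_x=H[B\diag(u)x]-\Phi x$. The last lemma bounds the effects of filtering and sampling.

\begin{lemma}\label{l:swap}
Let $u\in\Omega_u$, and let $T$ be a multiple of $h$. Each of
\[
\|S_x\|_T,\qquad \|\Phi(x^+-x)\|_T,\qquad g\|J_\gamma(x^+)-J_\gamma(x)\|_T
\]
is at most $\sqrt{\beta\Var_T(x)}$, for every path $x$ of locally bounded variation.
\end{lemma}
\begin{proof}
We have $\|S_x(t)\|\le b\int_0^tK(s)|x(t-s)-x(t)|_\infty ds$. Distances in $C$ are at most $1$, so the Cauchy--Schwarz inequality gives
\[
\|S_x(t)\|^2\le b^2g\int_0^tK(s)\big(\Var_t(x)-\Var_{t-s}(x)\big)ds .
\]
The integral of the bracket over $t\in[s,T]$ is at most $s\Var_T(x)$. Thus $\|S_x\|_T^2\le b^2g^2\tau_m\Var_T(x)$. The squares of the other two quantities are at most $g^2b^2\int_0^T|x^+-x|_\infty^2dt\le g^2b^2h\Var_T(x)$.
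\end{proof}

We can now state the main theorem.

\begin{theorem}\label{t:main}
Let $v\in\Omega_v$, let $\lambda:[0,\infty)\to C$ have locally bounded variation, and let $w,\nu$ be locally square integrable. The allocator \eqref{e:blend}--\eqref{e:est} is well defined, gives $u\in\Omega_u$, and has the following properties.
\begin{enumerate}
\item[(i)] Let $T$ be a multiple of $h$, and put $\Delta_T=|\lambda(0)-\hat\lambda_0|_\infty+\Var_T(\lambda)$. Then
\begin{equation}\label{e:main}
\big\|(\|e\|-g\gamma)_+\big\|_T\le\sqrt{m+1}\,\Big[19\,gb\sqrt{h\Delta_T}+9\big(g\|J_\gamma(\lambda)\|_T+g\|w\|_T+\|\nu\|_T\big)\Big].
\end{equation}
\item[(ii)] Suppose that $\lambda$ has finite total variation, $w,\nu\in L_2$, and $J(\lambda(t))\le\gamma$ for all large $t$. Then $\limsup_{t\to\infty}\|\delta\|\le\gamma$ and $\limsup_{t\to\infty}\|e\|\le g\gamma$.
\item[(iii)] In the undisturbed case no tolerance has to be prescribed. Replace $\gamma$ in $f_n$ by
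\[
\gamma_n=\min\{J(x):\ x\in C,\ y=\Phi x\text{ on }[0,nh]\}.
\]
Then $\limsup_{t\to\infty}\|\delta\|\le J(\lambda)$ for every $\lambda\in C$. No causal allocator, even one that knows $\lambda$, guarantees a smaller bound for all $v\in\Omega_v$.
\end{enumerate}
\end{theorem}
\begin{proof}
The points $\hat\lambda_0,\ldots,\hat\lambda_{n-1}$ and the command determine $u$ on $[0,nh]$. The data on this interval determine $f_n$ and $\hat\lambda_n$. So the allocator is defined by induction, and $u\in\Omega_u$ by Lemma~\ref{l:blend}.

(i) Let $T=Nh$, $\hat\Delta=\Var_T(\hat\lambda)$ and $\eta=H[w]+\nu$. Multiplied by $\beta$, the left side in Lemma~\ref{l:chase} equals
\[
G=\beta\hat\Delta+\|y-\Phi\hat\lambda^+\|_T^2+g^2\|J_\gamma(\hat\lambda^+)\|_T^2 .
\]
Compare with the points $z_n=\lambda(nh)$, whose movement from $\hat\lambda_0$ is at most $\Delta_T$. By \eqref{e:err}, $y=H[B\Lambda u]+\eta$, so $y-\Phi\lambda^+=S_\lambda+\Phi(\lambda-\lambda^+)+\eta$. Lemma~\ref{l:swap} gives
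\[
\|y-\Phi\lambda^+\|_T\le2\sqrt{\beta\Delta_T}+\|\eta\|_T,\qquad g\|J_\gamma(\lambda^+)\|_T\le\sqrt{\beta\Delta_T}+g\|J_\gamma(\lambda)\|_T .
\]
Lemma~\ref{l:chase} and the triangle inequality in $\mathbb R^3$ now yield
\begin{equation}\label{e:G}
\sqrt G\le\sqrt{m+1}\,\Big(\sqrt{6\beta\Delta_T}+\|\eta\|_T+g\|J_\gamma(\lambda)\|_T\Big).
\end{equation}

Next, put $\hat\delta=B\hat\Lambda u-v$ and $\varepsilon=y-H[B\hat\Lambda u]$. Then
\begin{equation}\label{e:split}
e=H[\hat\delta]+\varepsilon-\nu,\qquad \varepsilon=(y-\Phi\hat\lambda^+)+\Phi(\hat\lambda^+-\hat\lambda)-S_{\hat\lambda}.
\end{equation}
By Lemma~\ref{l:swap},
\begin{equation}\label{e:eps}
\|\varepsilon\|_T\le\|y-\Phi\hat\lambda^+\|_T+2\sqrt{\beta\hat\Delta}.
\end{equation}
Lemma~\ref{l:blend} gives $\|H[\hat\delta]\|\le g\gamma+K*(J_\gamma(\hat\lambda)+\chi)$ pointwise. By Lemmas~\ref{l:blend} and~\ref{l:swap}, this convolution has $L_2[0,T]$ norm at most $g\|J_\gamma(\hat\lambda^+)\|_T+(1+\sqrt{18})\sqrt{\beta\hat\Delta}$. Therefore
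\begin{align*}
\big\|(\|e\|-g\gamma)_+\big\|_T&\le\|y-\Phi\hat\lambda^+\|_T+g\|J_\gamma(\hat\lambda^+)\|_T+(3+\sqrt{18})\sqrt{\beta\hat\Delta}+\|\nu\|_T\\
&\le\sqrt{55\,G}+\|\nu\|_T ,
\end{align*}
by the Cauchy--Schwarz inequality and $2+(3+\sqrt{18})^2<55$. Substituting \eqref{e:G}, and using $\sqrt{330}<19$ and $\sqrt{55}+1<9$, gives \eqref{e:main}.

(ii) By \eqref{e:G}, $G$ is bounded in $T$. Hence $\hat\lambda$ has finite total variation and converges, and $J_\gamma(\hat\lambda_n)\to0$. Lemma~\ref{l:blend} gives $\limsup\|\hat\delta\|\le\gamma$. By \eqref{e:split} and \eqref{e:eps},
\[
H[\delta-\hat\delta]=\varepsilon-\eta\in L_2 .
\]
Since $\lambda$ and $\hat\lambda$ both converge, $\delta-\hat\delta=B(\Lambda-\hat\Lambda)u$ is the sum of a bounded Lipschitz signal and a bounded signal that tends to zero. Lemma~\ref{l:barb} gives $\delta-\hat\delta\to0$, so $\limsup\|\delta\|\le\gamma$. Finally, $H[w]\to0$ because $w\in L_2$, and thus $\limsup\|e\|\le g\gamma$.

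(iii) The affine spaces $\{x\in\mathbb R^m:\ y=\Phi x\text{ on }[0,nh]\}$ are nested and contain $\lambda$, so they are constant from some $n_0$ on. For $n\ge n_0$ we then have $\gamma_n=\bar\gamma\le J(\lambda)$, and a minimizer $\bar x$ in the definition of $\gamma_{n_0}$ satisfies $f_n(\bar x)=0$. Lemma~\ref{l:chase} with $z_n=\bar x$ shows that
\[
\sum_{n\ge1}\big(|\hat\lambda_n-\hat\lambda_{n-1}|_\infty+f_n(\hat\lambda_n)\big)<\infty .
\]
So $\hat\lambda$ has finite total variation, $J_{\bar\gamma}(\hat\lambda_n)\to0$, and $\varepsilon\in L_2$ by \eqref{e:eps}. The argument for (ii) now gives $\limsup\|\delta\|\le\bar\gamma\le J(\lambda)$. The last claim is \eqref{e:converse}.
\end{proof}

In particular, take $\gamma=0$ in the undisturbed case. If any causal allocator achieves $e\to0$ for all commands, then $J(\lambda)=0$ by Lemmas~\ref{l:barb} and~\ref{l:J}. The proposed allocator then achieves it too, with $\int_0^\infty\|e\|^2dt\le361(m+1)g^2b^2h$. If instead $\lambda$ is piecewise constant in the set $\{J=0\}$, with at most $N-1$ jumps, this bound is multiplied by at most $N$. The resulting order $N\tau$ cannot be improved.

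\begin{proposition}\label{p:lower}
Let $w=\nu=0$, and suppose that $J(\ell\mathbf 1)=0$ for some $0<\ell<1$. Vary $\tau$ by scaling all $R_j^\pm$ and $L_i$ by a common factor, with the other data fixed. Then $J(\mathbf 1)=J(\ell\mathbf 1)=0$ for all $\tau$, and there are $c_0,\tau_0>0$ with the following property. For all $\tau\ge\tau_0$, all $N\ge1$, and every deterministic allocator that uses only $v$ and $e$ causally and keeps $u\in\Omega_u$, there is a path $\lambda(t)\in\{\mathbf 1,\ell\mathbf 1\}$ with at most $N-1$ jumps for which the command $v\equiv M$ gives $\int_0^\infty\|e\|^2dt\ge c_0N\tau$.
\end{proposition}
\begin{proof}
The scaling is a change of time unit in \eqref{e:J}, so it preserves $J$. The allocator $\ell\mathcal A_{\ell\mathbf 1}$ shows that $J(\mathbf 1)=0$.

Put $\epsilon=(1-\ell)\|M\|/2$. Since $\ell(Bu-v)-(\ell Bu-v)=(1-\ell)v$, for any value of $u$ one of the two values of $\lambda$ gives $\|\delta\|\ge\epsilon$. While $\lambda$ is constant, $\|\dot\delta\|\le b_R:=\|B\|\sum_j\max R_j^\pm$. Consider $N$ consecutive intervals of length $t_1=\epsilon/(2b_R)$, which is proportional to $\tau$. At the start of each interval, $u$ is already determined. Choose $\lambda$ on that interval so that initially $\|\delta\|\ge\epsilon$, and keep its last value afterwards.

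On each interval, $\|\int\delta\|\ge\epsilon t_1/2$. Since $\delta=\dot e-A_me$ and $\|e\|\le g(b+\|M\|)$,
\[
\|A_m\|\int\|e\|\ge\frac{\epsilon t_1}2-2g(b+\|M\|)\ge\frac{\epsilon t_1}4
\]
for large $\tau$. By the Cauchy--Schwarz inequality, each interval contributes at least $\epsilon^2t_1/(16\|A_m\|^2)$ to the energy.
\end{proof}

\begin{remark}
Theorem~\ref{t:main} reduces the adaptive problem to the problem with known effectiveness. It does not give an efficient way to compute $J$, $\mathcal A_x$ or the points of Lemma~\ref{l:chase}, and we do not claim that the factor $m+1$ is optimal. The upper bounds use only that $J$ is nonnegative, convex and $b$-Lipschitz, and that it bounds the error of $\mathcal A_x$. They therefore remain valid if \eqref{e:J} is restricted to constant matrices in $\Theta^0$, in which case $J(x)$ is the value of a finite convex program.
\end{remark}

\begin{remark}
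As in \citet{TY22}, the results concern the allocator, with $v$ an arbitrary element of $\Omega_v$. Well-posedness and stability of the outer loop depend on the controller and are not addressed.
\end{remark}

\section{Application example}\label{s:ex}

The examples are analytical, and no simulations are reported.

\subsection{ADMIRE model}

The ADMIRE data used by \citet{TY22} are
\[
B=\begin{bmatrix}0&-4.2423&4.2423&1.4871\\ 1.6532&-1.2735&-1.2735&0.0024\\ 0&-0.2805&0.2805&-0.8823\end{bmatrix},
\]
with canard range $[-55,25]$ degrees, elevon and rudder ranges $[-30,30]$ degrees, and rate limits of $40$ degrees per second. Hence $\tau=2$ seconds. Put $(\omega_1,\omega_2,\omega_3)=(1.6532,\,2.547,\,2.547)$. Elimination shows that $B\Lambda u=v$ is equivalent to
\begin{equation}\label{e:elim}
\omega_i\lambda_iu_i-\omega_j\lambda_ju_j=(p_j-p_i)^Tv\quad(1\le i<j\le3),\qquad \lambda_4u_4=p_4^Tv,
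\end{equation}
where $p_1=0$ and, to four decimals,
\begin{gather*}
p_2=(0.2699,\ 1,\ 0.4577)^T,\qquad p_3=(-0.2703,\ 1,\ -0.4528)^T,\\
p_4=(0.0674,\ 0,\ -1.0198)^T.
\end{gather*}

Assume that $L_i\ge1.6M_i$ for all $i$. Write $|z|_L=\sum_iL_i|z_i|$ and $\bar r_j=40\,\omega_j\lambda_j$. We claim that $J(\lambda)=0$ if and only if
\begin{equation}\label{e:adm}
\bar r_i+\bar r_j\ge|p_i-p_j|_L\quad(1\le i<j\le3),\qquad 40\lambda_4\ge|p_4|_L .
\end{equation}
Necessity follows by differentiating \eqref{e:elim} along commands with slopes $\pm L_i$.

For sufficiency, let $p$ be the coordinatewise median of $p_1,p_2,p_3$, and put $d_j=|p-p_j|_L$. Then $|p_i-p_j|_L=d_i+d_j$ for $i\ne j$. If some $d_i>\bar r_i$, move $p$ toward $p_i$ by the distance $d_i-\bar r_i$. By \eqref{e:adm}, we now have $|p-p_j|_L\le\bar r_j$ for $j=1,2,3$. Define $\theta^*$ by $\omega_j\lambda_j\theta_j^*=p-p_j$ for $j\le3$ and $\lambda_4\theta_4^*=p_4$, with $\theta_j^*=0$ when $\lambda_j=0$. Then $u=\theta^{*T}v$ solves \eqref{e:elim}. Also $|\theta_j^*|_L\le40$ and $\sum_iM_i|\theta^*_{ij}|\le25$, so $\theta^*\in\Theta^0$.

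Thus, for these commands and in the undisturbed case, the explicit law \eqref{e:law} with $\Theta=\Theta^0$ achieves zero ultimate error for every fault for which any causal allocator can guarantee it. For instance, let $L=(60,80,20)$, $M=L/1.6$ and $\lambda=\ell\mathbf 1$. Then \eqref{e:adm} becomes $\ell\ge\ell^*$, with $\ell^*\approx105.35/168.01\approx0.627$. At $\ell=\ell^*$, some commands need the full rate of the canard and of one elevon. No rate can be reserved for adaptation there, and Theorem~\ref{t:proj} still applies.

\subsection{A system that needs nonlinear allocation}\label{s:gap}

Let $\Sigma$ have the columns $(1,1,1)^T$, $(1,-1,-1)^T$, $(-1,1,-1)^T$ and $(-1,-1,1)^T$, so that $\Sigma\Sigma^T=4I$ and $\Sigma\mathbf 1=0$. Take $B=\Sigma/4$, all actuator limits equal to $1$, $M_i=\frac14$, $L_i=\frac18$ and $\lambda=\ell\mathbf 1$. With $z=\Sigma^Tv$, the allocator
\[
u=\ell^{-1}\Big(z-\tfrac12\big(\max_jz_j+\min_jz_j\big)\mathbf 1\Big)
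\]
is exact. Since $|z_i-z_j|\le1$ and $|\dot z_i-\dot z_j|\le\frac12$, both $|u_j|$ and $|\dot u_j|$ are at most $1/(2\ell)$. Hence $J(\ell\mathbf 1)=0$ for $\ell\ge\frac12$.

On the other hand, every $\theta\in\Theta^0$ has $\sum_i|\theta_{ij}|\le4$. Taking the trace of $\ell B\theta^T=I$ gives $3\le4\ell$. An admissible ideal matrix can therefore exist only for uniform losses up to $25\%$, while Theorem~\ref{t:main} gives zero ultimate error for uniform losses up to $50\%$.

\section{Summary}\label{s:sum}

Two adaptive allocators were developed for magnitude and rate limited actuators with unknown loss of effectiveness, under commands with known magnitude and rate bounds. Both rest on the fact that a rate limiter with a bounded input catches up within one travel time. In the undisturbed case, the explicit projection algorithm gives zero ultimate error whenever an admissible ideal matrix exists. The second allocator, built from the optimal allocators for known effectiveness, attains the best worst-case ultimate bound for every effectiveness. With a prescribed tolerance, it also has a transient bound under time-varying faults, disturbances and noise. An efficient implementation of the second allocator remains open.

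\end{document}
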